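\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\amax}{argmax}

\begin{document}
\title{Asymptotic normality and efficiency of distributed dual averaging with an arbitrary regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed dual averaging for a linearly constrained stochastic convex problem over a random network. Zhao, Chen and Liu proved its asymptotic normality and efficiency for the Euclidean regularizer, doubly stochastic weights and step-sizes $k^{-\al}$ with $\al\in(2/3,1)$. We allow any continuous strongly convex regularizer $\psi$. It may be nonsmooth, or so steep that the active constraints are never identified. We first prove limit theorems for the last and the averaged iterates. They contain the Euclidean results and extend them to $\al\in(1/2,1)$, to noise with two moments and to broadcast gossip. We then show that every regularizer which is differentiable along the faces of the constraint set is efficient, under doubly stochastic weights, for step-sizes that do not depend on the objective. Furthermore, we obtain an exact criterion. If $\psi$ is $\al$-H\"older near the solution $x^*$ and the noise is nondegenerate, the step-sizes $k^{-\al}$ are efficient if and only if $\psi(x^*+u)+\psi(x^*-u)-2\psi(x^*)=o(\|u\|^{2\al})$ along the optimal face. Finally, we find the exact range of $\al$ for the entropic, Tsallis and $\ell_q$ regularizers.
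\end{abstract}

\section{Introduction}

In distributed stochastic optimization, a group of agents minimizes the average of their private expected costs by sampling gradients and exchanging messages with neighbors. Dual averaging \cite{nesterov} was brought to this setting in \cite{daw}. Each agent accumulates gradients in a dual variable and maps it to the feasible set by means of a regularizer. The freedom to choose the regularizer is a main attraction of the method: entropies are used on the simplex, and $\ell_q$ norms for sparse problems.

Limit distributions show how much statistical accuracy such a method loses. Without constraints, averaged stochastic approximation attains the optimal covariance \cite{pj}, and distributed versions were analyzed in \cite{bfh,lei}. Morral, Bianchi and Fort \cite{morral} computed the extra covariance caused by weights that are not doubly stochastic, also without constraints. For constrained problems, Duchi and Ruan \cite{dr} found the local minimax covariance. They showed that Euclidean dual averaging attains it under linear constraints and can miss it under nonlinear ones. Their analysis was carried over to variational inequalities in \cite{yan} and to importance sampling in \cite{aol}. Davis, Drusvyatskiy and Jiang \cite{ddj} proved optimality of the centralized Euclidean projected gradient method, including nonlinear constraints.

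The closest work is that of Zhao, Chen and Liu \cite{zcl}. They prove almost sure convergence of distributed dual averaging (DDA) for general regularizers and weights. Their normality and efficiency theorems \cite[Theorems 3 and 4]{zcl}, however, require $\psi=\frac12\|\cdot\|^2$ and doubly stochastic weights. As in \cite{dr}, the proof shows that the iterates reach the optimal face in finite time and then follow an ordinary stochastic gradient recursion. Both steps fail for other regularizers. Entropic iterates never reach the boundary, and the $\ell_q$ mirror map can have a singular derivative at the solution. For general regularizers, there are $O(1/k)$ bounds for least squares \cite{fb}, small constant step-size limits \cite{cc} and deterministic rates near the boundary \cite{aimm}. These results do not decide which regularizers are efficient, and we know of no earlier criterion.

This paper addresses that question for the algorithm of \cite{zcl}, which we do not modify. Our contributions are the following.
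\begin{itemize}
\item[(a)] We prove asymptotic normality of the last and averaged iterates without active set identification (Theorems \ref{thm:normal} and \ref{thm:average}). The result for averages needs no second derivative of $\psi$. The weights need only be row stochastic, and column stochastic in mean. Theorems 3 and 4 of \cite{zcl} are special cases.
\item[(b)] Every regularizer that is differentiable along the faces, however steep, is efficient under doubly stochastic weights for a suitable step-size sequence (Corollary \ref{cor:every}).
\item[(c)] We give a necessary and sufficient condition for efficiency (Theorem \ref{thm:iff}). It covers all locally Lipschitz regularizers, and all $\al$-H\"older ones when the step-size is of order $k^{-\al}$.
\end{itemize}
We keep the linear constraints and the nondegeneracy condition of \cite{zcl}. For regularizers steeper than those in (c), our conditions are sufficient and are sharp for Tsallis entropies, but we do not claim that they are always necessary.

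Several tools are borrowed. The Fenchel coupling is used as in \cite{zhou,zcl}. Measuring the dual error in the inverse Hessian norm is an idea of Flammarion and Bach \cite{fb}. Quadratic upper bounds with an additive error come from \cite{dgn}, and the description of the network noise follows \cite{morral}.

Section 2 states the problem and the algorithm. Section 3 proves convergence and a rate for the dual variable. Section 4 contains the limit theorems and the criterion, and Section 5 works out examples. The lemmas are proved in the Appendix.

\textbf{Notations and basic definitions}: $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $M^\dagger$ is the Moore--Penrose inverse. We write $\one\in\R^m$ for the all-ones vector and $J_\perp=I_m-\one\one^T/m$. The normal cone of $\X$ at $x$ is $\mathcal N_\X(x)$, and $\mathrm{ri}$ means relative interior. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. The positive constants $c,C$ are deterministic and may change from line to line.

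\section{The problem and the distributed dual averaging method}

Let $\X\subset\R^d$ be a polyhedron, possibly unbounded. The $m$ agents solve
\begin{equation}\label{problem}
\min_{x\in\X}\ f(x)=\frac1m\sum_{j=1}^m f_j(x),\qquad f_j(x)=\E[F_j(x;\xi_j)].
\end{equation}
A \emph{regularizer} is any continuous function $\psi:\X\to\R$ that is $\sigma$-strongly convex for some $\sigma>0$. Its mirror map
\[
Q(z)=\amax_{x\in\X}\{\ip zx-\psi(x)\}
\]
is $1/\sigma$-Lipschitz and is the gradient of $\psi^*(z)=\max_{x\in\X}\{\ip zx-\psi(x)\}$ \cite[Lemma 1]{nesterov}. Communication at time $k$ is described by a random $m\times m$ weight matrix $A_k$.

\begin{algorithm}[H]
\caption{Distributed dual averaging \cite{daw,zcl}}\label{alg}
Start from deterministic $z_{1,0},\dots,z_{m,0}\in\R^d$. At time $k\ge1$, agent $j$ performs two steps.
\begin{itemize}
\item[1.] \textbf{Primal step}: $x_{j,k}=Q(z_{j,k-1})$.
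\item[2.] \textbf{Dual step}: draw $\xi_{j,k}$ and set $z_{j,k}=\sum_{i}[A_k]_{ji}z_{i,k-1}-\al_k\nabla F_j(x_{j,k};\xi_{j,k})$.
\end{itemize}
\end{algorithm}

Independent random starting points are handled by conditioning. Let $Z_k$ be the matrix with rows $z_{j,k}^T$, and put
\[
\bar z_k=\frac1m\sum_j z_{j,k},\qquad \bar x_k=Q(\bar z_{k-1}),\qquad U_k=J_\perp Z_k,\qquad h_k=\bar z_k-\bar z_{k-1}.
\]
Then $\|x_{j,k}-\bar x_k\|\le\|U_{k-1}\|/\sigma$.

\section{Almost sure convergence and rate of the dual variable}

\subsection{Almost sure convergence}

We begin with the standing conditions.

\begin{ass}[\textbf{objective function}]\label{a:f}
(i) Each $f_j$ is convex with Lipschitz gradient on $\X$, and $\E\nabla F_j(x;\xi_j)=\nabla f_j(x)$. For some $p\in[2,4]$, $\sup_{x\in\X}\E\|\nabla F_j(x;\xi_j)\|^p<\infty$.\\
(ii) Problem \eqref{problem} has a solution $x^*$. As $x\to x^*$ in $\X$, we have $\E\|\nabla F_j(x;\xi_j)-\nabla F_j(x^*;\xi_j)\|^2\to0$ and, with a symmetric matrix $\nabla^2f(x^*)$,
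\[
\nabla f(x)=\nabla f(x^*)+\nabla^2f(x^*)(x-x^*)+O(\|x-x^*\|^2).
\]
\end{ass}

Let $Bx\le b$ be the constraints active at $x^*$. Let $P$ be the orthogonal projector onto $\Y=\ker B$, and put $H=P\nabla^2f(x^*)P$.

\begin{ass}[\textbf{nondegeneracy}]\label{a:cq}
$-\nabla f(x^*)\in\mathrm{ri}\,\mathcal N_\X(x^*)$, and $H$ is positive definite on $\Y$.
\end{ass}

\begin{ass}[\textbf{weight matrices and samples}]\label{a:net}
The sequences $\{A_k\},\{\xi_{1,k}\},\dots,\{\xi_{m,k}\}$ are i.i.d.\ and mutually independent. The entries of $A_k$ are nonnegative, $A_k\one=\one$ and $\one^T\E A_k=\one^T$. The spectral norm $\rho$ of $\E[A_k^TJ_\perp A_k]$ is less than $1$.
\end{ass}

\begin{ass}[\textbf{step-size}]\label{a:step}
$\al_k>0$ is nonincreasing, $k\al_k$ is nondecreasing and unbounded, $\sqrt k\,\al_k\to0$, and $\sum_k\al_k^{1+p/2}<\infty$.
\end{ass}

In the setting of \cite{zcl}, the mean square continuity in Assumption \ref{a:f} holds by dominated convergence. The summability condition in Assumption \ref{a:step} is a classical one \cite{benaim}, and it is automatic if $p>2$. The choice $\al_k=ak^{-\al}$ with $a>0$ and $\al\in(1/2,1)$ is allowed even if $p=2$. We will often use
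\begin{equation}\label{steps}
\al_k\le\al_t\le\frac kt\al_k\quad(t\le k),\qquad 0\le\frac1{\al_k}-\frac1{\al_{k-1}}\le\frac1{k\al_k},\qquad \tilde\al_k:=\sum_{t=1}^k\al_t=o(\sqrt k).
\end{equation}

Each $x\in\X$ can be written as $x^*+u+v$ with $u\in\Y$ and $v\in\mathcal K:=\{v\in\Y^\perp:Bv\le0\}$. By Assumption \ref{a:cq}, $\nabla f(x^*)=-B^T\mu$ for a vector $\mu$ with positive entries. Hence $P\nabla f(x^*)=0$, and there is $c_0>0$ with
\begin{equation}\label{sharp}
\ip{\nabla f(x^*)}v\ge2c_0\|v\|,\qquad v\in\mathcal K.
\end{equation}
Near $x^*$ this gives $f(x)-f(x^*)\ge2c_0\|v\|+\frac12u^THu-C\|v\|\|x-x^*\|-C\|x-x^*\|^3$. By convexity,
\begin{equation}\label{growth}
f(x)-f(x^*)\ge c\min\{\|x-x^*\|^2,\|x-x^*\|\},\qquad x\in\X.
\end{equation}

Extend the i.i.d.\ sequences to all integer times, and let $\F_k$ be generated by their terms up to time $k$. The vector $\pi_k=A_k^T\one-\one$ is bounded, has mean zero and is orthogonal to $\one$. Averaging the dual step therefore yields
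\begin{equation}\label{mean}
h_k=-\al_k(g_k+e_k),\qquad g_k=\frac1m\sum_j\nabla f_j(x_{j,k}),
\end{equation}
with the martingale differences
\[
e_k=\frac1m\sum_j\big(\nabla F_j(x_{j,k};\xi_{j,k})-\nabla f_j(x_{j,k})\big)-\frac{U_{k-1}^T\pi_k}{m\al_k}.
\]

\begin{lem}\label{l:cons}
Under Assumptions \ref{a:f}--\ref{a:step}, $\E\|U_k\|^p+\E\|h_k\|^p=O(\al_k^p)$ and $\sup_k\E\|e_k\|^2<\infty$.
\end{lem}

The proof is in Appendix \ref{app:net}. Define the Fenchel coupling $R(z)=\psi(x^*)+\psi^*(z)-\ip z{x^*}$. It satisfies
\begin{equation}\label{fenchel}
\nabla R(z)=Q(z)-x^*,\qquad R(z)\ge\frac\sigma2\|Q(z)-x^*\|^2.
\end{equation}
Splitting $\bar x_k-x^*$ at $x_{j,k}$ and using the convexity and smoothness of $f_j$, we also have
\begin{equation}\label{drift}
\ip{g_k}{\bar x_k-x^*}\ge f(\bar x_k)-f(x^*)-C\|U_{k-1}\|^2.
\end{equation}
Very steep regularizers will call for step-sizes that are not square summable, so we cannot quote \cite[Theorem 1]{zcl}.

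\begin{thm}\label{thm:as}
Suppose Assumptions \ref{a:f}--\ref{a:step} hold. For every regularizer, $U_k\to0$, $\bar x_k\to x^*$ and $x_{j,k}\to x^*$ almost surely.
\end{thm}

\begin{proof}
If $x=Q(z)$ is close to $x^*$, then $2x-x^*\in\X$, because $\X$ is a polyhedron. The optimality of $x$ then gives $R(z)\le\psi(2x-x^*)-2\psi(x)+\psi(x^*)$, which tends to $0$ as $x\to x^*$ (compare \cite{pauwels}). Fix $\epsilon>0$. By \eqref{growth}, there is $c_\epsilon>0$ such that $R(z)\ge\epsilon^2$ implies $f(Q(z))-f(x^*)\ge c_\epsilon$.

Put $q=1+p/2\in[2,3]$ and $\varphi(t)=\min\{1,(\sqrt t-\epsilon)_+\}$, and define
\[
w(z)=\varphi(R(z)),\qquad \Phi(z)=\int_0^{R(z)}\varphi(t)^{q-1}\,dt.
\]
By \eqref{fenchel}, $w$ is Lipschitz, and $Q$ is bounded on $\{\sqrt R\le1+\epsilon\}$, outside of which $w=1$. Along any line, the derivative of $\nabla\Phi=w^{q-1}(Q-x^*)$ is thus bounded almost everywhere by $Cw^{q-2}$, where $0^0=1$. Hence
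\[
\Phi(z+h)\le\Phi(z)+\ip{\nabla\Phi(z)}h+Cw(z)^{q-2}\|h\|^2+C\|h\|^q.
\]
By Young's inequality, the third term is at most $\frac12c_\epsilon\al_kw(z)^{q-1}+C\al_k^{2-q}\|h\|^p$. Using \eqref{mean} and \eqref{drift}, we obtain
\[
\E[\Phi(\bar z_k)|\F_{k-1}]\le\Phi(\bar z_{k-1})-\tfrac12c_\epsilon\al_kw(\bar z_{k-1})^{q-1}+b_k,
\]
where $b_k=C\al_k\|U_{k-1}\|^2+C\E[\al_k^{2-q}\|h_k\|^p+\|h_k\|^q|\F_{k-1}]$. Lemma \ref{l:cons} gives $\E b_k=O(\al_k^q)$, which is summable.

By Lemma \ref{l:rs}, almost surely $\Phi(\bar z_k)$ converges and $\liminf w(\bar z_k)=0$. The limit of $\Phi(\bar z_k)$ is therefore $0$, so $\limsup R(\bar z_k)\le\epsilon^2$. As $\epsilon$ is arbitrary, $\bar x_k\to x^*$. Finally, $\sum_k\E\|U_k\|^p<\infty$ gives $U_k\to0$.
\end{proof}

\subsection{Rate of the dual variable}

Choose $r_0\in(0,1]$ so small that $x^*+\cU+\cV\subset\X$, where
\[
\cU=\{u\in\Y:\|u\|\le r_0\},\qquad \cV=\{v\in\mathcal K:\|v\|\le r_0\}.
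\]
We measure the roughness of $\psi$ along the optimal face, and its steepness across it, by
\begin{align*}
\Theta(r)&=\max\{\psi(x^*+u)+\psi(x^*-u)-2\psi(x^*):u\in\cU,\ \|u\|\le r\},\\
\omega(s)&=\max\{\psi(x^*+u)-\psi(x^*+u+v):u\in\cU,\ v\in\cV,\ \|v\|\le s\}.
\end{align*}
By convexity, $\Theta(r)/r$ is nondecreasing on $(0,r_0]$. It tends to $0$ with $r$ exactly when $\psi$ is differentiable at $x^*$ along $\Y$. By continuity, $\omega(s)\to0$ as $s\to0$.

The iterates will stay in a layer around the face. Its thickness, and the drop of $\psi$ across it, are
\[
\delta_k=\sup\{s\in[0,r_0]:c_0k\al_ks\le\omega(s)\},\qquad \omega_k=\omega(\delta_k).
\]
Directly from these definitions,
\begin{equation}\label{layer}
c_0k\al_k\delta_k\le\omega_k\to0.
\end{equation}
If $\psi$ is Lipschitz on $x^*+\cU+\cV$, then $\delta_k=\omega_k=0$ for large $k$. If it is $\beta$-H\"older there, with $\beta<1$, then
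\begin{equation}\label{holder}
\delta_k=O\big((k\al_k)^{-1/(1-\beta)}\big),\qquad \omega_k=O\big((k\al_k)^{-\beta/(1-\beta)}\big).
\end{equation}

Let $z^*\in\Y$ be a subgradient at $0$ of $u\mapsto\psi(x^*+u)$ on $\cU$. Define the slices
\[
\psi_v(u)=\psi(x^*+u+v)-\psi(x^*+v)-\ip{z^*}u,\qquad u\in\cU,\ v\in\cV.
\]
Then $0\le\psi_0(u)\le\Theta(\|u\|)$. By convexity, $-\omega(\|v\|)\le\psi(x^*+u+v)-\psi(x^*+u)\le C\|v\|$. Together with \eqref{layer}, this shows that for large $k$,
\begin{equation}\label{slices}
|\psi_v(u)-\psi_0(u)|\le2\omega_k\qquad\text{whenever }\|v\|\le\delta_k.
\end{equation}

Write $\bar x_k=x^*+u_k+v_k$ with $u_k\in\Y$ and $v_k\in\mathcal K$. We track the tangential dual error $y_k=P\bar z_k-z^*$ in the norm $\|y\|_*=(y^TH^\dagger y)^{1/2}$ of $\Y$. By \eqref{mean},
\begin{equation}\label{rec}
y_k=y_{k-1}-\al_k(Hu_k+\zeta_k+Pe_k),\qquad \zeta_k=Pg_k-Hu_k.
\end{equation}
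Let $\Omega_k\in\F_{k-1}$ be the event that $\|\bar x_k-x^*\|\le r_0$ and $\ip{\bar z_{k-1}}v\le-c_0k\al_k\|v\|$ for all $v\in\mathcal K$. The next lemma, proved in Appendix \ref{app:layer}, takes the place of active set identification.

\begin{lem}\label{l:layer}
Suppose Assumptions \ref{a:f}--\ref{a:step} hold. Almost surely, $\bar z_k/\tilde\al_k\to-\nabla f(x^*)$, the event $\Omega_k$ occurs for all large $k$, and $\mathrm{dist}(y_k,\partial\psi_0(0))\to0$. On $\Omega_k$ we have $\|v_k\|\le\delta_k$ and, for all $u\in\cU$,
\begin{align}
\psi_{v_k}(u)&\ge\psi_{v_k}(u_k)+\ip{y_{k-1}}{u-u_k}+\tfrac\sigma2\|u-u_k\|^2,\label{sub1}\\
\psi_0(u)&\ge\psi_0(u_k)+\ip{y_{k-1}}{u-u_k}-\omega_k,\label{sub2}\\
R(\bar z_{k-1})&\le r_0\|y_{k-1}\|+\omega_k,\label{Rbound}\\
\|\zeta_k\|&\le C(\|u_k\|^2+\delta_k+\|U_{k-1}\|).\label{zeta}
\end{align}
\end{lem}

\begin{ass}[\textbf{regularizer}]\label{a:psi}
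There are sequences $\eps_k$ and $L_k\ge1$ with $\eps_kL_k=o(k\al_k^2)$ such that, for all large $k$, $\eps_k\ge\al_k$ and
\[
-\eps_k\le\psi_v(u)\le\eps_k+L_k\|u\|^2\qquad\text{for }u\in\cU,\ v\in\cV,\ \|v\|\le\delta_k.
\]
\end{ass}

For the Euclidean regularizer one may take $\eps_k=\al_k$ and $L_k=1$.

\begin{thm}\label{thm:rate}
Suppose Assumptions \ref{a:f}--\ref{a:psi} hold and $L_k\delta_k^2=O(\eps_k)$. Then $y_k\to0$ almost surely. For a small constant $\eta>0$ and a fixed $n$, let $\chi_k$ be the indicator of $\bigcap_{t=n}^k(\Omega_t\cap\{\|y_{t-1}\|\le\eta\})$. Then
\[
\E[\chi_k\|y_k\|^2]=o(k\al_k^2).
\]
If $\eps_kL_k=O(\al_k)$, the left side is $O(\al_k)$. The probability that $\chi_k=1$ for all $k\ge n$ tends to $1$ as $n\to\infty$.
\end{thm}

\begin{proof}
Let $g\in\partial\psi_0(0)$. Testing $\ip gu\le\eps_k+L_k\|u\|^2$ at $\|u\|=\sqrt{\eps_k/L_k}$ gives $\|g\|\le2\sqrt{\eps_kL_k}\to0$. So $\partial\psi_0(0)=\{0\}$, and the first and last claims follow from Lemma \ref{l:layer}.

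Let $k$ be large, $\eta\le r_0$ and $\chi_k=1$. Taking $u=0$ and $u=y_{k-1}/(2L_k)$ in \eqref{sub1} gives
\begin{equation}\label{two}
\ip{y_{k-1}}{u_k}\ge\frac\sigma2\|u_k\|^2-\eps_k,\qquad
\ip{y_{k-1}}{u_k}\ge\frac{\|y_{k-1}\|^2}{4L_k}-2\eps_k.
\end{equation}
By \eqref{rec},
\begin{equation}\label{energy}
\|y_k\|_*^2=\|y_{k-1}\|_*^2-2\al_k\ip{y_{k-1}}{u_k}-2\al_k\ip{H^\dagger y_{k-1}}{\zeta_k+e_k}+\|Ph_k\|_*^2.
\end{equation}
If $\eta$ is small, \eqref{zeta} yields
\[
2|\ip{H^\dagger y_{k-1}}{\zeta_k}|\le\frac\sigma2\|u_k\|^2+\frac{\|y_{k-1}\|^2}{8L_k}+CL_k\delta_k^2+C\|U_{k-1}\|.
\]
Insert this bound and the sum of the two inequalities \eqref{two} into \eqref{energy}. Since $\chi_k\le\chi_{k-1}$ and $\chi_k$ is $\F_{k-1}$-measurable, Lemma \ref{l:cons} shows that $V_k=\E[\chi_k\|y_k\|_*^2]$ satisfies
\[
V_k\le(1-b_k)V_{k-1}+Cb_k\eps_kL_k,\qquad b_k=c\al_k/L_k.
\]
Here $kb_k\to\infty$, because $\eps_k\ge\al_k$ forces $L_k=o(k\al_k)$.

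Let $\gamma_k$ be $k\al_k^2$ or $\al_k$. In both cases $\gamma_{k-1}/\gamma_k\le k/(k-1)$, so for large $k$,
\[
\frac{V_k}{\gamma_k}\le\Big(1-\frac{b_k}2\Big)\frac{V_{k-1}}{\gamma_{k-1}}+Cb_k\frac{\eps_kL_k}{\gamma_k}.
\]
As $\sum b_k=\infty$, we conclude that $\limsup V_k/\gamma_k\le2C\limsup\eps_kL_k/\gamma_k$. This gives both rates.
\end{proof}

\section{Asymptotic normality and asymptotic efficiency}

We first describe the limiting noise. Let $G_t^*$ be the matrix with rows $\nabla F_j(x^*;\xi_{j,t})^T$. Put $\Pi_{k,t}=J_\perp A_k\cdots A_{t+1}$, with $\Pi_{k,k}=J_\perp$, and
\[
W_k=\sum_{t=-\infty}^k\Pi_{k,t}G_t^*,\qquad
s_k=\frac1m\sum_j\nabla F_j(x^*;\xi_{j,k})-\nabla f(x^*),\qquad
e_k^*=s_k+\frac1mW_{k-1}^T\pi_k.
\]

\begin{lem}\label{l:noise}
Under Assumptions \ref{a:f}--\ref{a:step}, $\{e_k^*\}$ is a stationary ergodic martingale difference sequence, and $\E\|e_k-e_k^*\|^2\to0$. Its covariance is
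\[
\Gamma=\bar\Sigma+\frac1{m^2}\E[W_0^T\pi_1\pi_1^TW_0],\qquad \bar\Sigma=\frac1{m^2}\sum_j\mathrm{Cov}(\nabla F_j(x^*;\xi_j)).
\]
If the weights are doubly stochastic, then $e_k^*=s_k$ and $\Gamma=\bar\Sigma$.
\end{lem}

The proof is in Appendix \ref{app:net}. Our first limit theorem concerns the last iterate.

\begin{thm}\label{thm:normal}
Suppose Assumptions \ref{a:f}--\ref{a:step} hold and $\delta_k^2=o(\al_k)$. Suppose that, for a symmetric matrix $K=PKP$,
\begin{equation}\label{second}
\psi_v(u)=\tfrac12u^TKu+o(\|u\|^2+\al_k)\qquad\text{as }u\to0,\ k\to\infty,
\end{equation}
uniformly over $v\in\cV$ with $\|v\|\le\delta_k$. Then for every agent $j$,
\[
\frac{x_{j,k}-x^*}{\sqrt{\al_k}}\xrightarrow{d}N(0,\Sigma),\qquad
\Sigma=\int_0^\infty e^{-K^\dagger Ht}K^\dagger\Gamma K^\dagger e^{-HK^\dagger t}\,dt.
\]
\end{thm}

\begin{proof}
Strong convexity gives $K\succeq\sigma P$. By \eqref{second}, the bounds of Assumption \ref{a:psi} hold on a small ball with $\eps_k=\al_k$ and constant $L_k$. For large $k$, $\psi_v$ is positive on the boundary of this ball. Outside the ball it is then positive by convexity, and it is bounded. So Assumption \ref{a:psi} holds with $\eps_kL_k=O(\al_k)$, and Theorem \ref{thm:rate} applies. In particular, $y_k/\sqrt{\al_k}$ is tight.

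Next we linearize the mirror map. Put $\varrho_k=\|u_k\|+\sqrt{\al_k}$. By \eqref{two}, $\varrho_k\le C(\|y_{k-1}\|+\sqrt{\al_k})$ eventually. Apply \eqref{sub1} and \eqref{second} at the points $u$ with $\|u-u_k\|=\gamma\varrho_k$, where $\gamma>0$ is fixed. This gives $\|y_{k-1}-Ku_k\|\le(C\gamma+o(1))\varrho_k$. Since $\gamma$ is arbitrary,
\begin{equation}\label{lin}
u_k=K^\dagger y_{k-1}+o(\|y_{k-1}\|+\sqrt{\al_k})\quad\text{a.s.}
\end{equation}
With $D=HK^\dagger$, recursion \eqref{rec} becomes $y_k=(I-\al_kD)y_{k-1}-\al_k(Pe_k+r_k)$. By \eqref{zeta} and \eqref{lin},
\[
\|r_k\|\le o(\|y_{k-1}\|+\sqrt{\al_k})+C\|U_{k-1}\|\quad\text{a.s.}
\]

Fix $S>0$ and let $l=k-\lfloor S/\al_k\rfloor$. Then $l/k\to1$, so $\al_t/\al_k\to1$ uniformly for $l\le t\le k$. Theorem \ref{thm:rate} and Lemma \ref{l:cons} give $\sum_{l<t\le k}\al_t\|r_t\|=o_P(\sqrt{\al_k})$. Unrolling the recursion, and using Lemma \ref{l:noise} and the orthogonality of martingale differences, we get
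\[
\frac{y_k}{\sqrt{\al_k}}=e^{-DS}\frac{y_l}{\sqrt{\al_l}}-\sqrt{\al_k}\sum_{t=l+1}^ke^{-D\al_k(k-t)}Pe_t^*+o_P(1).
\]
Approximate $e^{-Ds}$ uniformly on $[0,S]$ by step functions; by orthogonality, the error is small in $L^2$. Stationarity and Lemma \ref{l:fclt} then show that the second term converges in law to $N(0,\int_0^Se^{-Ds}P\Gamma Pe^{-D^Ts}ds)$.

On $\Y$, the matrix $D$ is a product of two positive definite matrices, so its eigenvalues are positive. By tightness, the first term is negligible as $S\to\infty$. Hence $y_k/\sqrt{\al_k}$ has the above normal limit with $S=\infty$. It remains to use \eqref{lin}, the identity $K^\dagger e^{-Dt}=e^{-K^\dagger Ht}K^\dagger$, and $\|v_k\|+\|U_{k-1}\|=o_P(\sqrt{\al_k})$.
\end{proof}

For the averaged iterate no linearization of $Q$ is needed, and the limit does not depend on $\psi$.

\begin{thm}\label{thm:average}
Suppose Assumptions \ref{a:f}--\ref{a:psi} hold and $\omega_k=o(\sqrt k\,\al_k)$. Then for every agent $j$,
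\begin{equation}\label{expansion}
\frac1{\sqrt k}\sum_{t=1}^k(x_{j,t}-x^*)=-H^\dagger\frac1{\sqrt k}\sum_{t=1}^ke_t^*+o_P(1).
\end{equation}
In particular, the left side converges in law to $N(0,H^\dagger\Gamma H^\dagger)$.
\end{thm}

\begin{proof}
By \eqref{layer}, $\delta_k=o(k^{-1/2})$. Since $L_k=o(k\al_k)$, we have $L_k\delta_k^2=o(\al_k)$, and Theorem \ref{thm:rate} applies. It suffices to prove \eqref{expansion} on the event that $\chi_t=1$ for all $t\ge n$, with $n$ fixed.

We first bound the quadratic remainder. Put $\varrho_t=\E[\chi_tR(\bar z_{t-1})]$. By \eqref{Rbound} and Theorem \ref{thm:rate}, $\varrho_t=o(\sqrt t\,\al_t)$. As $\nabla R$ is Lipschitz, \eqref{growth}, \eqref{drift} and Lemma \ref{l:cons} give
\[
\varrho_{t+1}\le\varrho_t-c\al_t\E[\chi_t\|u_t\|^2]+C\al_t^2.
\]
Divide by $\al_t$ and sum by parts. By \eqref{steps},
\[
c\sum_{t=n}^k\E[\chi_t\|u_t\|^2]\le\frac{\varrho_n}{\al_n}+\sum_{t=n+1}^k\frac{\varrho_t}{t\al_t}+C\tilde\al_k=o(\sqrt k).
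\]
Therefore \eqref{zeta} gives $\sum_{t=n}^k\E[\chi_t\|\zeta_t\|]=o(\sqrt k)$.

Now sum \eqref{rec} by parts, as is usual for averaged stochastic approximation:
\[
\sum_{t=n}^k(Hu_t+\zeta_t+Pe_t)=\frac{y_{n-1}}{\al_n}-\frac{y_k}{\al_k}+\sum_{t=n+1}^k\Big(\frac1{\al_t}-\frac1{\al_{t-1}}\Big)y_{t-1}.
\]
After multiplication by $\chi_k$, the right side is $o(\sqrt k)$ in $L^1$, by Theorem \ref{thm:rate} and \eqref{steps}. Thus $\sum_{t\le k}u_t=-H^\dagger\sum_{t\le k}e_t+o_P(\sqrt k)$. The sums of $v_t$, of $x_{j,t}-\bar x_t$ and of $e_t-e_t^*$ are $o_P(\sqrt k)$ by Lemmas \ref{l:layer}, \ref{l:cons} and \ref{l:noise}, respectively. This proves \eqref{expansion}, and Lemma \ref{l:fclt} gives the limit law.
\end{proof}

We call DDA \emph{asymptotically efficient} if \eqref{expansion} holds with $s_t$ in place of $e_t^*$. This is the first-order expansion of the centralized sample average approximation, and its covariance $H^\dagger\bar\Sigma H^\dagger$ is the local minimax covariance \cite[Section 2.3 and Theorem 1]{dr}. With doubly stochastic weights, Theorem \ref{thm:average} therefore asserts efficiency. Taking also $\psi=\frac12\|\cdot\|^2$, so that $K=P$ and eventually $\delta_k=0$, we recover \cite[Theorems 3 and 4]{zcl}, now for all $\al\in(1/2,1)$ and $p=2$.

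Steepness and roughness of $\psi$ can be offset by longer steps.

\begin{cor}\label{cor:every}
Let $\psi$ be a regularizer whose restriction to the relative interior of each face of $\X$ is differentiable. There is a step-size sequence, depending only on $\X$ and $\psi$, such that \eqref{expansion} holds for every problem and network satisfying Assumptions \ref{a:f}--\ref{a:net} with $p>2$. If $\psi$ is only differentiable at $x^*$ along $\Y$, the same holds with a sequence that also depends on $x^*$.
\end{cor}

\begin{proof}
Let $S$ be a compact subset of the relative interior of a face. The same $\cU$ and $\cV$ serve for all $x^*\in S$. Let $\Theta_S$ and $\omega_S$ be the suprema of the two moduli over $x^*\in S$. Then $\omega_S(s)\to0$ by uniform continuity, and $\Theta_S(r)/r\to0$ by Dini's theorem. Put
\[
\eps_k=k^{-1/2}+4\omega_S(k^{-1/4}),\qquad L_k=1+\sup_{0<r\le r_0}\frac{(\Theta_S(r)-\eps_k/2)_+}{r^2}.
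\]
We have $\eps_k\to0$. Using $\eps_k(\Theta_S(r)-\eps_k/2)\le\Theta_S(r)^2/2$ for small $r$, we also get $\eps_kL_k\to0$.

Countably many such sets $S$ cover $\X$. By a diagonal argument, there is a positive sequence $\beta_k\downarrow0$ such that, for each of them, $\eps_kL_k\le\beta_k^4$ eventually. Set
\[
\al_k=k^{-3/4}\max_{t\le k}\beta_tt^{1/4}.
\]
Then $\sqrt k\,\al_k$ is nonincreasing, tends to $0$ and is at least $\beta_k$. Also, $k\al_k$ is increasing and at least $\beta_1k^{1/4}$. So Assumption \ref{a:step} holds, and $\eps_kL_k=o(k\al_k^2)$.

By \eqref{layer}, $\delta_k=o(k^{-1/4})$. Hence eventually $\omega_k\le\eps_k/4=o(\sqrt k\,\al_k)$. Assumption \ref{a:psi} now follows from \eqref{slices} and $0\le\psi_0(u)\le\eps_k/2+L_k\|u\|^2$, and Theorem \ref{thm:average} applies. For the last claim, take $S=\{x^*\}$.
\end{proof}

We now give the exact criterion. For the Euclidean regularizer it reduces to the familiar condition $k\al_k\to\infty$.

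\begin{thm}\label{thm:iff}
Suppose Assumptions \ref{a:f}--\ref{a:step} hold, the weights are doubly stochastic, $\bar\Sigma$ is positive definite on $\Y$, and $\omega_k=O(\al_k)$. Then DDA is asymptotically efficient if and only if
\begin{equation}\label{criterion}
\Theta(k^{-1/2})=o(\al_k).
\end{equation}
The condition $\omega_k=O(\al_k)$ holds if $\psi$ is Lipschitz near $x^*$. It also holds if $\al_k=ak^{-\al}$ and $\psi$ is $\al$-H\"older near $x^*$. In the latter case, \eqref{criterion} reads
\[
\psi(x^*+u)+\psi(x^*-u)-2\psi(x^*)=o(\|u\|^{2\al})\qquad\text{as }u\to0\text{ in }\Y.
\]
\end{thm}

\begin{proof}
The closing assertions follow from \eqref{holder}, with $r_0$ small, and the monotonicity of $\Theta$.

\emph{Sufficiency.} Put $\eps_k=\al_k+2\omega_k$ and $L_k=1+\sup\{\Theta(r)/r^2:k^{-1/2}\le r\le r_0\}$. For such $r$, let $t=\lfloor r^{-2}\rfloor\le k$. Then $\Theta(r)/r^2\le(t+1)\Theta(t^{-1/2})$, which is $o(t\al_t)$ as $t\to\infty$. Since $t\al_t$ increases to infinity, $L_k=o(k\al_k)$. Moreover, $0\le\psi_0(u)\le\Theta(k^{-1/2})+L_k\|u\|^2$. By \eqref{slices}, Assumption \ref{a:psi} holds, and Theorem \ref{thm:average} applies.

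\emph{Necessity.} We may assume $\Y\ne\{0\}$. Efficiency and Lemmas \ref{l:cons} and \ref{l:noise} give
\begin{equation}\label{Sk}
S_k:=\sum_{t=1}^k(Hu_t+Pe_t)=o_P(\sqrt k).
\end{equation}
We show that the average of $u_t$ over a window of length $\theta k$ usually lies in a level set, of height $O(\al_k)$, of a tilt of $\psi_0$. This average is nearly Gaussian, so the level set must be wide.

Fix $\theta\in(0,1)$. Below, the constants do not depend on $\theta$, although ``large $k$'' may. Put
\[
n=k+\lfloor\theta k\rfloor,\qquad I=\{k+1,\dots,n\},\qquad \kappa=\sum_{t\in I}\al_t,\qquad \tau^2=\sum_{t\in I}\al_t^2.
\]
Then $\al_k/2\le\al_t\le\al_k$ on $I$, $\kappa\to\infty$ and $\tau\to0$.

\emph{Step 1: a reference point.} Let $\hat u$ minimize $\psi_0(u)-\ip{y_k}u+\frac\kappa2u^THu$ over $\cU$, and let $\hat y=y_k-\kappa H\hat u$. Both are $\F_k$-measurable, and $\hat y$ is a subgradient of $\psi_0$ on $\cU$ at $\hat u$. Hence
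\[
\hat\psi(u):=\psi_0(u)-\psi_0(\hat u)-\ip{\hat y}{u-\hat u}\ge\tfrac\sigma2\|u-\hat u\|^2,\qquad u\in\cU.
\]
Put $\lambda=\|y_k-\hat y\|_*=\kappa(\hat u^TH\hat u)^{1/2}$ and $\Lambda=\lambda+\tau$. For $g\in\partial\psi_0(0)$, monotonicity gives $\ip{\hat y-g}{\hat u}\ge0$, and so $\lambda\le\|y_k-g\|_*$. By Lemma \ref{l:layer}, $\Lambda\to0$ almost surely.

By \eqref{layer}, $\delta_t=O(\al_t)$. Thus \eqref{sub2} and \eqref{zeta} give, on $\Omega_t$,
\begin{equation}\label{ref}
\ip{y_{t-1}-\hat y}{u_t-\hat u}\ge\hat\psi(u_t)-C\al_t,\qquad
\|\zeta_t\|\le C\Big(\hat\psi(u_t)+\frac{\lambda^2}{\kappa^2}+\al_t+\|U_{t-1}\|\Big).
\end{equation}

\emph{Step 2: an energy inequality.} Fix a small $\eta>0$. For $t\in I$, let $\chi_t$ now indicate that $\Omega_l$ occurs and $\|y_{l-1}-\hat y\|_*\le\eta$ for all $k<l\le t$. Define the stopped process
\[
w_t=y_k-\hat y+\sum_{l=k+1}^t\chi_l(y_l-y_{l-1}).
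\]
Expand $\|w_t\|_*^2$ as in \eqref{energy} and use \eqref{ref}. For small $\eta$, we obtain
\begin{equation}\label{window}
\|w_t\|_*^2+\sum_{l=k+1}^t\al_l\chi_l\hat\psi(u_l)\le\Big(1+\frac C\kappa\Big)\lambda^2-2\sum_{l=k+1}^t\al_l\chi_l\ip{w_{l-1}}{\hat u}+M_t+\Xi,
\end{equation}
where
\[
M_t=-2\sum_{l=k+1}^t\al_l\chi_l\ip{H^\dagger w_{l-1}}{e_l},\qquad
\Xi=C\sum_{l\in I}\big(\al_l^2+\al_l\|U_{l-1}\|+\|h_l\|^2\big).
\]
Here $M_t$ is a martingale, $\E\Xi\le C\tau^2$, and $|\ip{w_{l-1}}{\hat u}|\le\|w_{l-1}\|_*\lambda/\kappa$.

Divide \eqref{window} by the $\F_k$-measurable variable $\Lambda^2$ and take expectations. The finite number $N=\max_{k\le t\le n}\E[\|w_t\|_*^2/\Lambda^2]$ satisfies $N\le C+2\sqrt N$. Consequently,
\begin{equation}\label{bounds}
N\le C,\qquad \E\Big[\Lambda^{-2}\sum_{l\in I}\al_l\chi_l\hat\psi(u_l)\Big]\le C,\qquad \E[M_n^2/\Lambda^2]\le C\tau^2.
\end{equation}
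The last bound uses $\E[\|e_l\|^2|\F_{l-1}]\le C$, which holds because $\pi_l=0$. If all $\Omega_l$, $l\in I$, occur but $\chi_n=0$, then $\|w_n\|_*>\eta$. Since $w_n=O_P(\Lambda)=o_P(1)$, we conclude that $\mathbb P(\chi_n=1)\to1$.

\emph{Step 3: the dual variable barely moves.} Let $T_t=\al_k\sum_{l=k+1}^t(w_l-w_{l-1})/\al_l$. Summation by parts writes each $T_t$ as a linear combination of the vectors $w_l-w_k$, and each $w_t-w_k$ as a linear combination of the $T_l$. The coefficients are deterministic, with absolute sum at most $3$. So $T_t/\Lambda$ is bounded in $L^2$.

On $\{\chi_n=1\}$, \eqref{rec} gives
\[
T_t=-\al_k(S_t-S_k)-\al_k\sum_{l=k+1}^t\zeta_l.
\]
For any choice of $t=t(k)\in I$, the first term is $o_P(\tau)$ by \eqref{Sk}. The second is $O_P(\Lambda^2)=o_P(\Lambda)$ by \eqref{ref} and \eqref{bounds}. Hence $T_t/\Lambda\to0$ in probability, and therefore in $L^1$. It follows that
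\begin{equation}\label{still}
\max_{t\in I}\E[\|w_t-w_k\|_*/\Lambda]\to0.
\end{equation}

\emph{Step 4: the level set.} Since $\ip{w_k}{\hat u}=\lambda^2/\kappa$, \eqref{window} and \eqref{still} yield
\[
\sum_{l\in I}\al_l\chi_l\hat\psi(u_l)\le-\lambda^2+o_P(\Lambda^2)+M_n+\Xi.
\]
By \eqref{bounds} and Markov's inequality, for large $k$ the right side is at most $-\lambda^2/2+C\tau\lambda+C\tau^2\le C_1\tau^2$ with probability at least $0.95$. Put
\[
\tilde u=\frac1{n-k}\sum_{l\in I}u_l,\qquad \mathcal C=\{u\in\cU:\hat\psi(u)\le2C_1\al_k\}.
\]
The set $\mathcal C$ is nonempty, compact, convex and $\F_k$-measurable. By Jensen's inequality,
\begin{equation}\label{likely}
\mathbb P(\tilde u\in\mathcal C)\ge0.9\qquad\text{for large }k.
\end{equation}

On the other hand, efficiency gives
\[
\sqrt{n-k}\,\tilde u=-\frac{H^\dagger}{\sqrt{n-k}}\sum_{l\in I}s_l+o_P(1).
\]
The main term is independent of $\F_k$ and tends to a centered normal law that is nondegenerate on $\Y$. So there is $\gamma>0$, independent of $\theta$, such that for large $k$ and every $\F_k$-measurable unit vector $\nu\in\Y$,
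\begin{equation}\label{half}
\mathbb P\big(\ip\nu{\tilde u}\le\gamma/\sqrt{\theta k}\big)\le2/3.
\end{equation}

Suppose that $\Theta(\gamma/\sqrt{\theta k})>4C_1\al_k$, and let $u^\circ$ attain this maximum. Then
\[
\hat\psi(u^\circ)+\hat\psi(-u^\circ)=\Theta(\gamma/\sqrt{\theta k})+2\hat\psi(0)>4C_1\al_k,
\]
so one of $\pm u^\circ$ lies outside $\mathcal C$. Projecting it onto $\mathcal C$ produces an $\F_k$-measurable unit vector $\nu$ with $\ip\nu u\le\|u^\circ\|\le\gamma/\sqrt{\theta k}$ on $\mathcal C$. This contradicts \eqref{likely} and \eqref{half}.

Hence $\Theta(\gamma/\sqrt{\theta k})\le4C_1\al_k$ for large $k$. For $\theta<\gamma^2$, the monotonicity of $\Theta(r)/r$ gives
\[
\limsup_k\Theta(k^{-1/2})/\al_k\le4C_1\sqrt\theta/\gamma.
\]
Letting $\theta\to0$ proves \eqref{criterion}.
\end{proof}

\section{Examples}

Let Assumptions \ref{a:f}--\ref{a:net} hold, with doubly stochastic weights and $\bar\Sigma$ positive definite on $\Y$. Take $\al_k=ak^{-\al}$ with $\al\in(1/2,1)$. Superscripts denote coordinates.

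\medskip\noindent\textbf{Locally Lipschitz regularizers.} Here $\delta_k=0$ for large $k$. By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. So for almost every position of $x^*$ in each face, Theorems \ref{thm:normal} and \ref{thm:average} hold for all $\al\in(1/2,1)$.

\medskip\noindent\textbf{The $\ell_q$ regularizer.} Sparse solutions are among the exceptional points. Let $\psi=\frac12\|x\|_q^2$ with $1<q<2$. Suppose that $x^*\neq0$ has a zero coordinate which does not vanish identically on $\Y$. Near $x^*$, the function $\psi$ equals a smooth function plus $(c+o(1))\sum_{i:x^{*(i)}=0}|x^{(i)}|^q$. Thus $\Theta(r)$ has exact order $r^q$. By Theorem \ref{thm:iff}, DDA is efficient if and only if $\al<q/2$. At the same point, $\psi=\frac12\|x\|^2+\|x\|_1$ has $\Theta(r)\ge cr$, and no step-size allowed by Assumption \ref{a:step} is efficient.

\medskip\noindent\textbf{Entropies.} Let $\X$ be the probability simplex, and let $x^*$ have a zero coordinate. Take $\psi(x)=\sum_i\vartheta(x^{(i)})$, with $\vartheta(s)=s\log s$ (Shannon) or $\vartheta(s)=-s^\beta$, $0<\beta<1$ (Tsallis). All iterates have positive coordinates, so the optimal face is never reached.

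Vectors of $\Y$ vanish off the support of $x^*$, and $\vartheta$ is smooth away from $0$. For small $r_0$ it follows that
\[
\psi_v(u)=\tfrac12u^TKu+O(\|u\|\|v\|+\|u\|^3),\qquad u^TKu=\sum_{i:x^{*(i)}>0}\vartheta''(x^{*(i)})(u^{(i)})^2.
\]
If $\delta_k^2=o(\al_k)$, then \eqref{second} holds. So does Assumption \ref{a:psi}, as shown in the proof of Theorem \ref{thm:normal}.

The Shannon entropy is H\"older of every order below $1$. By \eqref{holder}, both limit theorems hold for it for all $\al\in(1/2,1)$.

The Tsallis entropy is $\beta$-H\"older. By \eqref{holder}, Theorem \ref{thm:normal} applies if $\al<2/(3-\beta)$, and Theorem \ref{thm:average} applies in the smaller range $\al<(1+\beta)/2$. Both thresholds are exact. Take $i$ outside and $l$ inside the support of $x^*$. By \eqref{sharp}, $\mu_i=\partial_if(x^*)-\partial_lf(x^*)>0$. The primal step gives
\[
\vartheta'(x_{j,k}^{(i)})-\vartheta'(x_{j,k}^{(l)})=z_{j,k-1}^{(i)}-z_{j,k-1}^{(l)}.
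\]
By Theorem \ref{thm:as} and Lemma \ref{l:layer}, almost surely $x_{j,k}^{(i)}\sim(\beta/(\mu_i\tilde\al_k))^{1/(1-\beta)}$. This has exact order $k^{-(1-\al)/(1-\beta)}$. At or above the respective threshold, the $i$th coordinate of the normalized error therefore stays away from $0$, whereas the limit laws are supported on $\Y$.

\medskip
The ranges of efficiency in these examples are as follows.
\begin{center}
\begin{tabular}{l|cccc}
regularizer & Euclidean & Shannon & Tsallis & $\ell_q$\\ \hline
efficient exactly for & all $\al$ & all $\al$ & $\al<(1+\beta)/2$ & $\al<q/2$
\end{tabular}
\end{center}
In particular, if $\beta\le1/3$ or $q\le4/3$, efficiency fails on the whole range $\al\in(2/3,1)$ used in \cite{zcl}, but it holds for $\al$ close to $1/2$.

\section*{Appendix}
\appendix

\section{Proofs of Lemmas \ref{l:cons} and \ref{l:noise}}\label{app:net}

\begin{proof}[Proof of Lemma \ref{l:cons}]
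Let $G_t$ have rows $\nabla F_j(x_{j,t};\xi_{j,t})^T$. It is bounded in $L^p$, and $Z_k=A_kZ_{k-1}-\al_kG_k$. Hence
\begin{equation}\label{unroll}
U_k=\Pi_{k,0}Z_0-\sum_{t=1}^k\al_t\Pi_{k,t}G_t.
\end{equation}
Since $J_\perp A_k=J_\perp A_kJ_\perp$, Assumption \ref{a:net} gives $\E\|\Pi_{k,t}\|^2\le m\rho^{k-t}$. Products of row stochastic matrices are row stochastic, so $\|\Pi_{k,t}\|\le\sqrt m$. The $L^p$ norm of $\Pi_{k,t}$ is therefore at most $\sqrt m\,\rho^{(k-t)/p}$.

Moreover, $\Pi_{k,t}$ is independent of $G_t$, and $\al_t\le(1+k-t)\al_k$ by \eqref{steps}. Minkowski's inequality now gives $\E\|U_k\|^p=O(\al_k^p)$. The other two bounds follow from \eqref{mean} and the definition of $e_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:noise}]
By the same bounds, the series defining $W_k$ converges in $L^2$. So $e_k^*$ is a fixed square integrable function of a shifted i.i.d.\ sequence, and it is stationary and ergodic. The variables $s_k$, $\pi_k$ and the $\sigma$-algebra $\F_{k-1}$ are independent, and $s_k$ and $\pi_k$ are centered. This gives the martingale property and the formula for $\Gamma$.

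Theorem \ref{thm:as}, Assumption \ref{a:f} and bounded convergence give $\E\|G_t-G_t^*\|^2\to0$. Also $\al_{k-l}/\al_k\to1$ for each fixed lag $l$. Dominated convergence over the lags in \eqref{unroll} shows that $U_{k-1}/\al_k+W_{k-1}\to0$ in $L^2$. As $\pi_k$ is bounded, $e_k-e_k^*\to0$ in $L^2$. For doubly stochastic weights, $\pi_k=0$.
\end{proof}

\section{Proof of Lemma \ref{l:layer}}\label{app:layer}

\begin{proof}
Since $\al_t/\tilde\al_t\le1/t$, the martingale $\sum_t\al_te_t/\tilde\al_t$ is bounded in $L^2$ and converges almost surely. By Theorem \ref{thm:as}, $g_k\to\nabla f(x^*)$. Kronecker's lemma and \eqref{mean} give $\bar z_k/\tilde\al_k\to-\nabla f(x^*)$. In view of \eqref{sharp} and $\tilde\al_k\ge k\al_k$, the event $\Omega_k$ occurs for all large $k$.

Work on $\Omega_k$, where $u_k\in\cU$ and $v_k\in\cV$. By the definition of $Q$ and strong convexity,
\begin{equation}\label{opt}
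\psi(x)\ge\psi(\bar x_k)+\ip{\bar z_{k-1}}{x-\bar x_k}+\tfrac\sigma2\|x-\bar x_k\|^2,\qquad x\in\X.
\end{equation}
The choice $x=x^*+u_k$ gives $c_0k\al_k\|v_k\|\le\omega(\|v_k\|)$, so $\|v_k\|\le\delta_k$. The choice $x=x^*+u+v_k$ gives \eqref{sub1}. The choice $x=x^*+u$ gives \eqref{sub2}, because $\ip{\bar z_{k-1}}{v_k}\le0$ and $\psi(\bar x_k)\ge\psi(x^*+u_k)-\omega_k$. The same two facts, together with $\psi_0\ge0$ and
\[
R(\bar z_{k-1})=\ip{y_{k-1}}{u_k}-\psi_0(u_k)+\ip{\bar z_{k-1}}{v_k}+\psi(x^*+u_k)-\psi(\bar x_k),
\]
give \eqref{Rbound}.

Since $P\nabla f(x^*)=0$,
\[
\zeta_k=P\big[g_k-\nabla f(x^*+u_k)\big]+P\big[\nabla f(x^*+u_k)-\nabla f(x^*)-\nabla^2f(x^*)u_k\big].
\]
Assumption \ref{a:f} now gives \eqref{zeta}.

Finally, $u_k\to0$ and $\omega_k\to0$. Taking $u=r_0y_{k-1}/\|y_{k-1}\|$ in \eqref{sub2}, when $y_{k-1}\ne0$, shows that $\{y_k\}$ is bounded. Passing to the limit in \eqref{sub2} shows that each of its cluster points lies in $\partial\psi_0(0)$.
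\end{proof}

\section{Results on martingales}

\begin{lem}[\cite{rs}]\label{l:rs}
Let $V_k,b_k,\phi_k$ be nonnegative and adapted to $\{\F_k\}$. Suppose that $\E[V_{k+1}|\F_k]\le V_k+b_k-\phi_k$ and $\sum_kb_k<\infty$ almost surely. Then almost surely $V_k$ has a finite limit and $\sum_k\phi_k<\infty$.
\end{lem}

The next statement is the martingale invariance principle \cite[Theorem 7.1.4]{ek}, whose quadratic variation condition holds here by the ergodic theorem.

\begin{lem}\label{l:fclt}
Let $\{e_t^*\}$ be a stationary ergodic sequence of square integrable martingale differences in $\R^d$ with covariance $\Gamma$. Then the processes $s\mapsto n^{-1/2}\sum_{1\le t\le ns}e_t^*$ converge in law to a Brownian motion with covariance $\Gamma$.
\end{lem}

\end{document}
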